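\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathcal F}
\newcommand{\Code}{\mathcal C}
\newcommand{\T}{\mathcal T}
\newcommand{\Sets}{\mathcal S}
\newcommand{\Par}{\mathcal P}
\newcommand{\Fq}{\mathbb F_q}
\newcommand{\Ex}{\mathbb E}
\newcommand{\fat}{\mathtt{fat}}
\newcommand{\VC}{\mathtt{VC}}

\title{Sup-norm entropy exceeds the Sauer bound at every scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the Sauer--Shelah lemma, a binary class of VC dimension $d$ has entropy
$O(d\log n)$ on $n$ points. For real-valued classes, entropy is measured by
covers in the supremum norm and $d$ is the fat-shattering dimension. Alon,
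Ben-David, Cesa-Bianchi, and Haussler proved a bound of $O(d\log^2 n)$.
Rudelson and Vershynin lowered the exponent to $1+\varepsilon$ by measuring the
dimension at a finer scale, and left open whether it can be made~$1$. We show
that it cannot. For every scale $\gamma>0$ there are $c>0$ and $[0,1]$-valued
classes, of dimension at most $d$ at scale $\gamma$, that contain
$2^{d\log^{1+c}n}$ functions at pairwise distance $1$. The bound
$O(d\log n)$ also fails for convex symmetric classes.

The construction combines a symmetric polynomial code, a tournament with no
small dominating set, and a combinatorial theorem about labeled trees. Its
simplest case gives a partial binary class of VC dimension one with
$n^{\Omega(\sqrt{\log n})}$ members, every two of which disagree at a point
where both are defined.
\end{abstract}

\section{Introduction}

Suppose that a function on $n$ points is known to belong to a class $\F$, and
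that we want to record all of its values up to an error $t$. Listing the values
takes order $n$ bits. It may be much cheaper to fix a set of representatives in
advance and name one that is within $t$ of the function at every point. The
least number of representatives that serve all of $\F$ is the covering number
$N_\infty(\F,t)$, and its logarithm is the \emph{sup-norm entropy} of $\F$.
This quantity controls margin bounds \cite{Bar98}, fast rates for smooth losses
\cite{SST10}, contraction inequalities for vector-valued classes \cite{FR19},
and the complexity of classes built by aggregating others \cite{AK24}.

\paragraph{Binary-valued functions.}
If $\F\subseteq\{0,1\}^n$ and $t<1/2$, the covering number is $|\F|$. The lemma
of Sauer, Shelah, and Vapnik and Chervonenkis \cite{Sau72,She72,VC71} gives
\[
\log|\F|=O(d\log n),\qquad d=\VC(\F).
\]
The bound is linear in the dimension and has a single logarithm.

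\paragraph{Real-valued functions.}
A class $\F$ \emph{$\gamma$-shatters} points $x_1,\dots,x_d$ if there are
thresholds $\theta_1,\dots,\theta_d$ such that, for each $I\subseteq[d]$, some
$f\in\F$ satisfies
\[
f(x_i)\ge\theta_i+\gamma/2\quad(i\in I),\qquad
f(x_i)\le\theta_i-\gamma/2\quad(i\notin I).
\]
The largest such $d$ is the fat-shattering dimension $\fat_\gamma(\F)$
\cite{KS94}. Let $\F\subseteq[0,1]^n$, and regard the radius $t$ as a constant.
Alon, Ben-David, Cesa-Bianchi, and Haussler \cite{ABCH97} bounded the entropy
by $O(d\log^2n)$, with $d=\fat_{ct}(\F)$, and asked whether the exponent can be
reduced. Rudelson and Vershynin \cite[Theorem~4.4]{RV06} proved
\begin{equation}\label{eq:RV}
\log N_\infty(\F,t)=O(d\log^{1+\varepsilon}n),\qquad
d=\fat_{c\varepsilon t}(\F),
\end{equation}
for every $\varepsilon\in(0,1)$. Here the scale tends to zero as the exponent
tends to one. They left open whether exponent one is attained at a fixed scale,
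and the positive answer appears as a conjecture in \cite{AK24}. In its weakest
form, the question is the following.
\begin{center}
\emph{Are there constants $C,c>0$ such that every $\F\subseteq[0,1]^n$ and
$t\in(0,1/2)$ satisfy}\\[3pt]
$\log N_\infty(\F,t)\le C\,\fat_{ct}(\F)\log(2n/t)$\emph{?}
\end{center}

Each of the two features of the binary bound is known on its own. The bound
\eqref{eq:RV} is linear in $d$, as is the $\ell_2$ entropy bound of Mendelson
and Vershynin \cite{MV03}. Aiyer, Mansour, Moran, Shao, and Waknine
\cite{AMMSW26} settled the asymptotic version of the question: for a fixed
class of finite dimension at a suitable scale, the entropy is $O(\log n)$. The
constant there depends on the class. Sample compression \cite{HKS19} also leads
to a single logarithm, with a constant involving the dual dimension, which can
be exponential in $d$.

\paragraph{Our contribution.}
No fixed scale gives both features.

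\begin{framed}
\begin{theorem}[Main result]\label{thm:main}
For every $\gamma\in(0,1]$ there are $c,C>0$ with the following property. For
all integers $d\ge C$ and $n\ge2^{d^C}$, there is a class
$\F\subseteq[0,1]^n$ such that
\[
\fat_\gamma(\F)\le d,\qquad |\F|\ge n^{d^{1+c}},\qquad
\|f-g\|_\infty=1\ \text{ for all distinct }f,g\in\F.
\]
\end{theorem}
\end{framed}

A ball of radius $t<1/2$ contains at most one member of this class. Hence
$\log N_\infty(\F,t)\ge d^{1+c}\log n$, and the answer to the question is no.
Taking $n=\lceil2^{d^C}\rceil$ gives
\[
\log N_\infty(\F,t)\ge d\,(\log n)^{1+c/(2C)}.
\]
Thus a bound that is linear in $d$ must lose a positive power of $\log n$,
as \eqref{eq:RV} does. Even $d\log n\,(\log\log n)^{O(1)}$ is false.
Convexity does not help.

\begin{corollary}\label{cor:convex}
For every $\gamma\in(0,1]$ there are $c,C>0$ such that, for all integers
$d\ge C$ and $n\ge2^{d^C}$, some convex set
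$\mathcal K=-\mathcal K\subseteq[-1,1]^n$ has $\fat_\gamma(\mathcal K)\le d$
and $\log N_\infty(\mathcal K,t)\ge d^{1+c}\log n$ for all $t<1/2$.
\end{corollary}

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Reference & Scale of the dimension $d$ & Entropy at radius $t$\\
\midrule
Alon et al.\ \cite{ABCH97} & $ct$ & $O(d\log^2n)$\\
Rudelson and Vershynin \cite{RV06} & $c\varepsilon t$ &
$O(d\log^{1+\varepsilon}n)$\\
Aiyer et al.\ \cite{AMMSW26} & any fixed scale below $2t$ & $O(d\log^2n)$\\
Aiyer et al.\ \cite{AMMSW26} & $ct$ & $O(\log n)$ for a fixed class\\
This work & any fixed $\gamma>0$ & can be $\ge d\log^{1+c(\gamma)}n$\\
\bottomrule
\end{tabular}
\caption{Sup-norm entropy of $[0,1]$-valued classes at a fixed radius $t<1/2$.}
\end{table}

We do not determine the best exponent at a given scale. Our excess over $1$ is
doubly exponentially small in $1/\gamma$, while \eqref{eq:RV} allows an excess
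of order $\gamma$. We also do not know whether the entropy is at most
$d^{O(1)}\log n$ at some fixed scale.

Section~\ref{sec:tools} states the tools, Section~\ref{sec:overview} explains
how they fit together, and Section~\ref{sec:proofs} contains the proofs.

\section{Technical contributions}\label{sec:tools}

We begin with a class that takes only three values. We then state two
combinatorial results that let us pass to arbitrarily many values. The three
subsections do not depend on one another.

\subsection{Packing partial binary classes}

A \emph{partial binary class} is a set of functions with values in
$\{0,1,\star\}$, where $\star$ means undefined. Its VC dimension is the largest
size of a set on which it realizes all patterns of zeros and ones
\cite{AHHM21}. Two partial functions \emph{conflict} if at some point one of
them is $0$ and the other is $1$.

\begin{theorem}\label{thm:partial}
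For infinitely many $n$, there is a partial binary class on $n$ points with VC
dimension one and at least $n^{\frac14\sqrt{\log n}}$ members, every two of
which conflict.
\end{theorem}

Replacing $\star$ by $1/2$ gives functions at pairwise distance $1$ whose
dimension is one at every scale in $(1/2,1]$. The packing lemma of
\cite{ABCH97} bounds the size of such a class by $n^{O(\log n)}$.
Theorem~\ref{thm:partial} shows that this cannot be replaced by a polynomial.

Alon, Hanneke, Holzman, and Moran \cite{AHHM21} found partial classes of VC
dimension one whose members cannot all be extended by polynomially many total
functions. Pabbaraju \cite{Pab26} obtained the optimal bound, and Alon,
Hanneke, Moran, and Waknine \cite{AHMW26} extended it to approximate
extensions and all dimensions. These are lower bounds for covering. In the
underlying classes of dimension one, the graph of conflicts is an edge-disjoint
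union of $n$ bicliques, so at most $n+1$ members conflict pairwise by the
Graham--Pollak theorem \cite{GP71}. We need a lower bound for packing. It is
open whether $\sqrt{\log n}$ can be raised to $\log n$ in
Theorem~\ref{thm:partial}.

\subsection{A code with short shares}

Let $F$ be a function on the $h$-element subsets of $[R]$. Its \emph{share} at
$v\in[R]$, written $F_v$, is its restriction to the sets containing $v$. In the
following code, for fixed $h$, a share carries only an $O(1/\tau)$ fraction of
the bits of a codeword. The agreements between two codewords are accounted for
by a number of sets that does not grow with $R$.

\begin{theorem}\label{thm:code}
Let $h,\tau\ge2$ and $R\ge h\tau^h$ be integers, and let
$q>h\tau^hR^{h\tau^h}$ be prime. There is a set $\Code$ of functions
$\binom{[R]}h\to\Fq$ such that:
\begin{enumerate}
\item[(a)] $|\Code|\ge q^{\tau^h/4}$;
\item[(b)] $|\{F_v:F\in\Code\}|\le q^{(4h^2\tau)^{h-1}}$ for each $v\in[R]$;
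\item[(c)] for distinct $F,G\in\Code$ there are families
$H_j\subseteq\binom{[R]}j$, $1\le j\le h$, with $|H_j|\le2^h\tau^j$, such that
every $h$-set $e$ with $F(e)=G(e)$ contains a member of some $H_j$.
\end{enumerate}
\end{theorem}

The codewords are symmetric multilinear forms. Using their contractions as
overlapping shares goes back to the key distribution schemes of Blom
\cite{Blo84} and Blundo et al.\ \cite{BDHKVY92}.\footnote{We also recall that
contractions of symmetric forms, with sets of excluded directions, are used in
a 2026 OpenAI preprint on the duality conjecture for metric entropy. This
attribution is from memory, and we use no result of that preprint.} For (c) we
take a maximal subfamily with bounded degrees, a device familiar from
hypergraph containers \cite{ST15}.

\subsection{Transferring labeled trees}\label{sec:trees}

Let $\Pi$ be an interval of integers, called \emph{positions}, and let
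$r=(r_\ell)$ be positive integers. An \emph{$r$-tree on $\Pi$} is a rooted tree
with one layer below the root for each position. The children of the root are
at the highest position and the leaves are at the lowest. The nodes at position
$\ell$ come in groups of exactly $r_\ell$ siblings. Every node except the root
has a label in $[R]$, and siblings have distinct labels. A \emph{path set} is
the set of labels along a path from the root to a leaf. We \emph{stack} a tree
on top of another, whose interval lies just below, by attaching a copy of the
second tree at each leaf of the first.

A \emph{filter} is a sequence $Y=(Y_\ell)$ of subsets of $[R]$. A tree
\emph{avoids} $Y$ if no label at any position $\ell$ lies in $Y_\ell$. Given
fractions $\alpha=(\alpha_\ell)$, we define survival recursively. A tree with
one node $\alpha$-survives every filter. A tree with highest position $\ell$
\emph{$\alpha$-survives} $Y$ if at least an $\alpha_\ell$ fraction of the
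root's children have a label outside $Y_\ell$ and a subtree that
$\alpha$-survives $Y$. In that case the tree contains an $r'$-tree avoiding
$Y$, for any positive integers $r'_\ell\le\alpha_\ell r_\ell$.

Suppose that many filters are given, and that an adversary picks a tree
avoiding each filter in a subset chosen by us. The next theorem says that many
of the trees must survive one of the remaining filters. We can also prescribe,
by a tournament, the direction in which trees are passed.

\begin{theorem}\label{thm:transfer}
Let $\Pi$ have $u\ge1$ positions. For $\ell\in\Pi$, let $r_\ell\le s_\ell$ be
positive integers and let
\begin{equation}\label{eq:delta}
0<\delta_\ell\le\frac{\delta_{\ell-1}^2\,r_\ell}{64\,s_\ell},
\end{equation}
where $\delta_{\ell-1}$ is read as $1$ at the lowest position. Put
$\delta_*=\min_\ell\delta_\ell$ and $s_*=\max_\ell s_\ell$, and let $D\ge2$ be
an integer with
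\begin{equation}\label{eq:D}
D\ge\bigl(100\ln(2Ds_*)/\delta_*\bigr)^{u+2}.
\end{equation}
Fix a tournament on $[D]$ and filters $Y^1,\dots,Y^D$ with
$|Y^j_\ell|\le s_\ell$. Then there is $I\subseteq[D]$ with the following
property. For every choice of $r$-trees $\T_i$ on $\Pi$ avoiding $Y^i$,
$i\in I$, there are $j\notin I$ and at least $\delta_*D/60$ indices $i\in I$
such that $i$ beats $j$ and $\T_i$ $(\delta/4)$-survives $Y^j$.
\end{theorem}

The constraint \eqref{eq:delta} on the fraction kept at position $\ell$
involves only positions up to $\ell$. Our choice of parameters relies on this.

\section{Proof Overview}\label{sec:overview}

\subsection{Three values}

For Theorem~\ref{thm:partial}, the functions are indexed by symmetric
polynomials $F(X,Z)$ of degree less than $k$ in each variable. A point is a
pair $(v,p)$, where $p$ is a guess for the share $F(v,\cdot)$. A polynomial has
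about $k^2/2$ coefficients and a point has about $k$, so the class has about
$n^{k/2}$ members.

The value at $(v,p)$ is $1$ when the guess is right. Two right guesses $(v,p)$
and $(v',p')$ overlap in the entry $F(v,v')$. Any polynomial for which one of
them is right therefore agrees with the other in that entry. Declaring such
partial agreement to be undefined prevents the pair from being shattered.

If we did this for both points of every pair, two polynomials with one common
share would never conflict. It is enough to do it for one point of each pair,
chosen by a tournament. In a random tournament every small set is beaten by
some vertex. Such a vertex disregards the places where two given polynomials
agree, and so it produces a conflict.

\subsection{Many values}

A fine scale requires many intermediate values, and the VC dimension must be
small across each of them. We use the code of Theorem~\ref{thm:code}. A point
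has an \emph{owner} $v$, a guess $p$ for the share at $v$, and a filter all of
whose elements are beaten by $v$. Call $S\subseteq[R]$ a \emph{match} if the
guess is right on every $h$-set containing $S\cup\{v\}$. Smaller matches
indicate a better guess. The value of a function at the point records how
shallow a tree of matches can be while avoiding the filter.

\paragraph{Bounding the dimension.}
Suppose $F$ has high values at points $x_i$ and $x_j$, and $G$ has a high value
at $x_i$. Then $G$ partly agrees with the guess $p_i$, which partly agrees with
$F$, which partly agrees with $p_j$. The union of the three matches, together
with the owner of $x_i$, is a match between $G$ and $p_j$. Matches grow by a
factor of at most four in this step, and we let the values record their size on
a logarithmic scale. So the value of $G$ at $x_j$ is at most one step lower,
provided that the new matches form a tree avoiding the filter of $x_j$.
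Theorem~\ref{thm:transfer} supplies this for the inherited labels, and the
tournament supplies it for the owners.

\paragraph{Separating the codewords.}
Given $F\ne G$, we put into the filter the elements of high degree in the
families $H_j$. A random path in a tree avoiding this filter is then unlikely
to contain a member of any $H_j$, so $G$ has no tree of matches with a suitable
share of $F$.

\paragraph{Choosing the parameters.}
Thinner trees require larger filters for separation, and larger filters leave
thinner trees after a transfer. With a single filter set this would be
circular. We use a separate set $Y_\ell$ at each position. Its size depends
only on the branching strictly below $\ell$, and the loss at $\ell$ depends
only on the sets at or below $\ell$. The parameters can therefore be chosen
from the leaves upward. All losses are fixed powers of a parameter $\rho$, and
$\tau$ is a larger power of $\rho$. The class has $n^{\Omega(\tau)}$ members
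and dimension $O(\tau/\rho)$.

\section{Proofs}\label{sec:proofs}

Sections~\ref{sec:pf-partial}--\ref{sec:pf-transfer} prove the three theorems
of Section~\ref{sec:tools}. Section~\ref{sec:pf-class} constructs the
real-valued class, and Section~\ref{sec:pf-main} derives the main result. We
write $\log$ for the binary logarithm.

We use one elementary fact about unions. If each of $L$ partial classes has VC
dimension less than $k$, their union has VC dimension less than $Lk$. Indeed,
split any $Lk$ points into $L$ groups of size $k$, and choose on the $i$th
group a pattern that the $i$th class misses. No member of the union realizes
the combined pattern. After fixing the thresholds, the same argument applies to
$\fat_\gamma$.

\subsection{Packing partial binary classes}\label{sec:pf-partial}

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
Let $k$ be large, and take a prime $q\in[4^k,2\cdot4^k]$. Let $\mathcal Q$ be
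the space of symmetric polynomials in $\Fq[X,Z]$ of degree less than $k$ in
each variable. It has $q^{k(k+1)/2}$ elements.

We first find a tournament on $\Fq$ such that, for every nonzero
$\Delta\in\mathcal Q$, some $v$ satisfies
\begin{equation}\label{eq:tour}
\Delta(v,\cdot)\not\equiv0\quad\text{and}\quad
\Delta(v,b)\ne0\ \text{ for all $b$ that beat $v$}.
\end{equation}
Fix $\Delta\neq0$. More than $q-k$ elements $v$ have
$\Delta(v,\cdot)\not\equiv0$, and for each of them $\Delta(v,\cdot)$ has fewer
than $k$ roots. Join two such elements $v,b$ if $\Delta(v,b)=0$. This graph has
an independent set $J$ of size at least $(q-k)/k$. In a uniformly random
tournament, each $v\in J$ beats all roots $b\ne v$ of $\Delta(v,\cdot)$ with
probability at least $2^{-k}$. These events concern disjoint sets of pairs. So
\eqref{eq:tour} fails for all $v$ with probability at most
$\exp(-2^{-k}(q-k)/k)$, which is less than $q^{-k^2}$ for large $k$. A union
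bound over $\Delta$ gives the tournament.

The domain consists of the $n=q^{k+1}$ pairs $(v,p)$ with $v\in\Fq$ and $p$ a
univariate polynomial of degree less than $k$. For $F\in\mathcal Q$, define
\[
f_F(v,p)=\begin{cases}
1,&p=F(v,\cdot),\\
0,&p\ne F(v,\cdot)\text{ and }p(b)\ne F(v,b)\text{ for all $b$ that beat $v$},\\
\star,&\text{otherwise}.
\end{cases}
\]
If $F\ne G$, take $v$ from \eqref{eq:tour} for $\Delta=F-G$. At the point
$(v,F(v,\cdot))$ we have $f_F=1$ and $f_G=0$. So the functions conflict
pairwise.

Suppose distinct points $(v,p)$ and $(v',p')$ both get the value $1$ from one
function. Then $v\ne v'$ and $p(v')=p'(v)$. Assume that $v'$ beats $v$. If
$f_G(v',p')=1$, then $G(v,v')=p'(v)=p(v')$, so $f_G(v,p)\ne0$. Hence no pair is
shattered. Finally, the class has $n^{k/2}$ members, and
$\log n\le(k+1)(2k+1)\le4k^2$.
\end{proof}

\subsection{A code with short shares}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
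Call a family $H$ of $h$-sets \emph{sparse} if every set $S$ with
$0\le|S|\le h$ lies in at most $\tau^{h-|S|}$ members of $H$. Call it
\emph{full} if it is sparse and $|H|=\tau^h$. There are at most
$M=R^{h\tau^h}$ full families. There is at least one, since $\tau^h$ disjoint
sets form a full family. Put $T=4h^2\tau$ and $N=\lceil\tau^h/2\rceil$.

\smallskip\noindent\emph{1. Linear forms.}
We assign to each $v\in[R]$ a linear form $\lambda_v$ in variables
$X_1,\dots,X_T$ over $\Fq$, and write $P_e=\prod_{v\in e}\lambda_v$. We claim
that this can be done so that $\{P_e:e\in H\}$ has rank at least $N$ for every
full $H$.

First fix $H$, and let $\lambda_v=X_{\pi(v)}$ for a uniformly random map
$\pi:[R]\to[T]$. If $|e\cap e'|=j<h$, then $P_e=P_{e'}$ requires
$\pi(e'\setminus e)\subseteq\pi(e\setminus e')$. This has probability at most
$(h/T)^{h-j}$. By sparsity, a given $e\in H$ has the same monomial as another
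member with probability at most
\[
\sum_{j<h}\binom hj\Bigl(\frac{h\tau}T\Bigr)^{h-j}
=\Bigl(1+\frac1{4h}\Bigr)^h-1<\frac12.
\]
So some $\pi$ gives at least $N$ distinct monomials. Consequently, some
$N\times N$ minor of the coefficient matrix of $(P_e)_{e\in H}$ is a nonzero
polynomial, of degree at most $hN$, in the coefficients of the forms
$\lambda_v$. Multiply these minors over all full $H$. The product is a nonzero
polynomial of degree at most $hNM<q$, so it is nonzero at some point over
$\Fq$. This proves the claim.

\smallskip\noindent\emph{2. Codewords.}
A linear functional $\varphi$ on the homogeneous polynomials of degree $h$
defines the function $e\mapsto\varphi(P_e)$. Call $\varphi$ \emph{bad} if this
function vanishes on a full family. By Step~1, at most an $Mq^{-N}$ fraction of
the functionals are bad. Greedy selection gives at least
$q^N/M\ge q^{N-1}\ge q^{\tau^h/4}$ functionals, no two of which have a bad
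difference. Let $\Code$ be the set of their functions. These are distinct
because a full family exists, and (a) follows.

The share at $v$ is determined by the restriction of $\varphi$ to the multiples
of $\lambda_v$. They form a space of dimension at most $T^{h-1}$, which
gives~(b).

\smallskip\noindent\emph{3. Agreements.}
For distinct $F,G\in\Code$, let $H$ be a maximal sparse subfamily of
$\{e:F(e)=G(e)\}$. It is not full, so $|H|<\tau^h$. Let $H_j$ consist of the
$j$-sets that lie in exactly $\tau^{h-j}$ members of $H$. Double counting gives
$|H_j|\le\binom hj|H|/\tau^{h-j}\le2^h\tau^j$. Now suppose $F(e)=G(e)$. If
$e\in H$, then $e\in H_h$. Otherwise, adding $e$ to $H$ violates sparsity at
some $S\subseteq e$. This $S$ is nonempty because $|H|<\tau^h$, and it belongs
to $H_{|S|}$. This proves (c).
\end{proof}

\subsection{Transferring labeled trees}\label{sec:pf-transfer}

Throughout this subsection, the parameters are those of
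Theorem~\ref{thm:transfer}, all trees are $r$-trees, and all filters satisfy
$|Y_\ell|\le s_\ell$. We identify the root's children with their labels and
write $\T_{|b}$ for the subtree rooted at the child $b$.

\begin{lemma}[Mutual survival]\label{lem:mutual}
Let $(\T,Y)$ be a random pair in which $\T$ is a tree on $\Pi$ that avoids $Y$,
and let $(\T',Y')$ be an independent copy. With probability at least
$\delta_*$, $\T$ $\delta$-survives $Y'$ and $\T'$ $\delta$-survives $Y$.
\end{lemma}

\begin{proof}
We induct on the number of positions. With no positions the probability is
$1$. Let $\ell$ be the highest position, so that $\delta_*=\delta_\ell$, and
write $\eta=\delta_{\ell-1}$. Call a child $b$ of the root of $\T$ \emph{good}
if $b\notin Y'_\ell$ and $\T_{|b}$ $\delta$-survives $Y'$. Define the good
children in $\T'$ symmetrically, and let $W$ be the smaller of the two
fractions of good children. We show that
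\begin{equation}\label{eq:W}
\Ex W\ge\frac{\eta^2r_\ell}{32s_\ell}\ge2\delta_\ell.
\end{equation}
Since $W\le1$, this gives $\Pr[W\ge\delta_\ell]\ge\delta_\ell$, as required.

Call $b\in[R]$ \emph{popular} if $\Pr[b\in Y_\ell]\ge\eta/8$. At most
$8s_\ell/\eta$ elements are popular. Let $\beta$ and $\beta'$ be uniformly
random children of the two roots, chosen independently.

Suppose first that $\beta$ is popular with probability at least $1/2$. Let
$\mu_b$ be the probability that $b$ is a child of the root of $\T$. The sum of
$\mu_b$ over the popular elements is at least $r_\ell/2$. Condition on $b$
being a child of both roots. Then $b\notin Y_\ell\cup Y'_\ell$, and the pairs
$(\T_{|b},Y)$ and $(\T'_{|b},Y')$ are independent and identically distributed.
By induction, $b$ is good in both trees with conditional probability at least
$\eta$. Cauchy--Schwarz gives
\[
\Ex W\ge\frac\eta{r_\ell}\sum_{b\text{ popular}}\mu_b^2
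\ge\frac\eta{r_\ell}\cdot\frac{r_\ell^2}4\cdot\frac\eta{8s_\ell},
\]
which is \eqref{eq:W}.

Otherwise, condition on neither $\beta$ nor $\beta'$ being popular. This event
has probability at least $1/4$, and under it the triples
$(\beta,\T_{|\beta},Y)$ and $(\beta',\T'_{|\beta'},Y')$ remain independent and
identically distributed. By induction, both subtrees $\delta$-survive the
opposite filters with conditional probability at least $\eta$. Each of the
events $\beta\in Y'_\ell$ and $\beta'\in Y_\ell$ has conditional probability at
most $(\eta/8)/(1/2)=\eta/4$. Removing the conditioning, $\beta$ and $\beta'$
are both good with probability at least $\eta/8$. This probability is at most
$\Ex W$, so \eqref{eq:W} holds again.
\end{proof}

\begin{lemma}[Few survival patterns]\label{lem:patterns}
Given filters $Y^1,\dots,Y^D$, put $z=\lceil12\ln(2D)/\delta_*\rceil$. There is
a family $\Sets$ of subsets of $[D]$, with $\ln|\Sets|\le2z^u\ln(2Ds_*)$, such
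that for every tree $\T$ on $\Pi$ some $S\in\Sets$ satisfies
\[
\{j:\T\ \delta\text{-survives }Y^j\}\subseteq S\subseteq
\{j:\T\ (\delta/4)\text{-survives }Y^j\}.
\]
\end{lemma}

\begin{proof}
We construct a family $\Sets_k$ for trees on the lowest $k$ positions, starting
with $\Sets_0=\{[D]\}$. Let $\ell$ be the $k$th position. As $b$ varies, the
set $\{j:b\notin Y^j_\ell\}$ takes at most $Ds_*+1\le2Ds_*$ values. Form a list
of $z$ sets, each an intersection of a set of this kind with a member of
$\Sets_{k-1}$, and take the indices that lie in at least $\delta_\ell z/2$
entries of the list. Let $\Sets_k$ consist of all sets obtained in this way.
Then $|\Sets_k|\le(2Ds_*|\Sets_{k-1}|)^z$, and hence
$\ln|\Sets_u|\le(z+\dots+z^u)\ln(2Ds_*)\le2z^u\ln(2Ds_*)$.

Let $\T$ be a tree on these $k$ positions. For each child $b$ of its root,
intersect the set given by induction for $\T_{|b}$ with
$\{j:b\notin Y^j_\ell\}$, and call the result $S_b$. If $\T$ $\delta$-survives
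$Y^j$, then $j\in S_b$ for at least a $\delta_\ell$ fraction of the children.
If $\T$ does not $(\delta/4)$-survive $Y^j$, this fraction is below
$\delta_\ell/4$. Form the list from the sets $S_b$ of $z$ independent uniformly
random children. By the Chernoff bounds, an index of either kind is
misclassified with probability at most $e^{-\delta_\ell z/12}\le1/(2D)$. So
some list classifies all of them correctly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Take $\Sets$ and $z$ from Lemma~\ref{lem:patterns}, and let $O_i$ be the set of
indices that $i$ beats. Let $\Sets'$ consist of $[D]$ and all sets $S\cap O_i$
with $S\in\Sets$ and $i\in[D]$. With $L=\ln(2Ds_*)$ we have
$z\le13L/\delta_*$, and \eqref{eq:D} gives
\[
\ln(2|\Sets'|)\le4z^uL<\frac{\delta_*^2D}{2048}.
\]
Choose $I\subseteq[D]$ uniformly at random. By Hoeffding's inequality and a
union bound, with positive probability
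\begin{equation}\label{eq:balanced}
\bigl||X\cap I|-|X\setminus I|\bigr|\le\delta_*D/32
\qquad\text{for all }X\in\Sets'.
\end{equation}
Fix such an $I$. Taking $X=[D]$ shows that $|I|\ge D/3\ge2/\delta_*$.

Now let the trees $\T_i$ be given, and let $S_i\in\Sets$ be the set for $\T_i$.
Apply Lemma~\ref{lem:mutual} to $(\T_i,Y^i)$ with $i$ uniform in $I$. Survival
is mutual for at least $\delta_*|I|^2$ ordered pairs in $I\times I$. At least
half of these pairs have distinct entries, and in half of those the first entry
beats the second. Therefore
\[
\sum_{i\in I}|S_i\cap O_i\cap I|\ge\frac{\delta_*|I|^2}4
\ge\frac{\delta_*D|I|}{12}.
\]
By \eqref{eq:balanced},
\[
\sum_{i\in I}|(S_i\cap O_i)\setminus I|
\ge\Bigl(\frac1{12}-\frac1{32}\Bigr)\delta_*D|I|\ge\frac{\delta_*D^2}{60}.
\]
So some $j\notin I$ lies in $S_i\cap O_i$ for at least $\delta_*D/60$ indices
$i\in I$. Each such $i$ beats $j$, and its tree $(\delta/4)$-survives $Y^j$.
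\end{proof}

\subsection{The real-valued class}\label{sec:pf-class}

\paragraph{Parameters.}
Fix $\gamma\in(0,1]$ and set
\[
m=\lceil2/\gamma\rceil,\qquad w=4^m,\qquad h=w+1,\qquad\Lambda=6w.
\]
For $0\le\ell\le w$ and $0\le a\le m$, let $E(\ell,a)=\Lambda^{(m+1)\ell+a}$.
In the lexicographic order of $(\ell,a)$, each of these exponents is $\Lambda$
times the preceding one. Let $A=\Lambda^2E(w,m)$. All these numbers depend only
on $\gamma$. Let $\rho$ be an integer that is sufficiently large in terms of
$\gamma$, and for $\ell\in[w]$ put
\[
\tau=\rho^A,\qquad r^{(a)}_\ell=\tau\rho^{-E(\ell,a)},\qquad
s_\ell=\tau\rho^{E(\ell,0)}.
\]
These are integers with $\rho\le r^{(a)}_\ell\le\tau\le s_\ell\le\tau^2$, and
$r^{(a)}_\ell$ decreases in both $a$ and $\ell$.

Let $K=h^22^h\tau^h$ and $R=2^{4K}$. Fix a tournament on $[R]$ in which, for
every set of at most $K$ vertices, some vertex outside the set beats all of its
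members. As shown by Erd\H{o}s \cite{Erd63}, a random tournament has this
property with positive probability, because $R^K(1-2^{-K})^{R-K}<1$. Fix a
prime $q>h\tau^hR^{h\tau^h}$ and a code $\Code$ from Theorem~\ref{thm:code}.

\paragraph{Points.}
A point is a triple $x=(v,Y,p)$ in which
\begin{itemize}
\item $Y=(Y_1,\dots,Y_w)$ is a filter with $|Y_\ell|\le s_\ell$;
\item the owner $v\in[R]$ beats every element of $Y_1\cup\dots\cup Y_w$;
\item $p$ is the share at $v$ of some codeword.
\end{itemize}
A set $S\subseteq[R]$ is a \emph{match} for $F\in\Code$ at $x$ if $F(e)=p(e)$
for every $h$-set $e\supseteq S\cup\{v\}$. A superset of a match is a match.

\paragraph{Functions.}
For $0\le a\le m$, divide the positions $[w]$ into consecutive intervals of
length $4^a$, called the \emph{blocks of level $a$}. We say that $F$
\emph{passes} such a block $B$ at $x=(v,Y,p)$ if there is an $r^{(a)}$-tree on
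$B$ that avoids $Y$ and all of whose path sets are matches for $F$ at $x$. It
\emph{passes level $a$} if it passes every block of that level.

A codeword that passes level $a<m$ at $x$ also passes level $a+1$. To see this,
stack the trees of the four blocks that make up a block of level $a+1$, and
discard the surplus children. Define
\[
f_F(x)=\frac{\text{number of levels that $F$ passes at $x$}}{m+1},\qquad
\F=\{f_F:F\in\Code\}.
\]
Thus $F$ passes level $a$ at $x$ if and only if $(m+1)f_F(x)\ge m+1-a$.

\begin{lemma}[Separation]\label{lem:sep}
For distinct $F,G\in\Code$, there is a point $x$ with $f_F(x)=1$ and
$f_G(x)=0$.
\end{lemma}

\begin{proof}
Take the families $H_j$ from Theorem~\ref{thm:code}(c), and let $X$ be the
union of all their members. Then $|X|\le K$. For $\ell\in[w]$, put
$\sigma_\ell=\tau\rho^{-E(\ell-1,m)}$, so that
$r^{(m)}_{\ell'}\ge\sigma_\ell$ for all $\ell'<\ell$. Define
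\[
Y_\ell=\bigl\{b:\text{for some $j$, at least $\sigma_\ell^{j-1}/\rho$ members
of $H_j$ contain $b$}\bigr\}.
\]
Then $Y_\ell\subseteq X$, and
\[
|Y_\ell|\le\sum_{j=1}^h\frac{j\rho|H_j|}{\sigma_\ell^{j-1}}
\le h^22^h\tau\rho^{1+wE(\ell-1,m)}
\le\tau\rho^{\Lambda E(\ell-1,m)}=s_\ell.
\]
Choose $v\notin X$ that beats all of $X$. Then $x=(v,Y,F_v)$ is a point. Every
set is a match for $F$ at $x$, and $R-s_\ell\ge\tau$, so $F$ passes every
level.

It remains to show that $G$ fails level $m$, whose only block is $[w]$. Take
any $r^{(m)}$-tree on $[w]$ that avoids $Y$. Descend from its root through
uniformly random children, and let $b_w,\dots,b_1$ be the labels seen. Given
the preceding labels, each one is uniform on at least $\rho$ values. So the
list $v,b_w,\dots,b_1$ has a repetition with probability at most $w^2/\rho$.

Fix a set of $j\ge1$ positions, let $\ell$ be the highest of them, and
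condition on $b_w,\dots,b_\ell$. Since $b_\ell\notin Y_\ell$, there are fewer
than $(j-1)!\,\sigma_\ell^{j-1}/\rho$ ways to assign labels to the other $j-1$
positions so that the $j$ labels form a member of $H_j$. Each assignment has
conditional probability at most $\sigma_\ell^{-(j-1)}$. Summing over all sets
of positions, the path set contains a member of some $H_j$ with probability at
most $2^ww!/\rho$.

For large $\rho$, some path avoids both events. For this path,
$e=\{v,b_w,\dots,b_1\}$ is an $h$-set. It contains no member of any $H_j$,
because $v\notin X$. Hence $G(e)\ne F(e)$, and the path set is not a match for
$G$ at $x$.
\end{proof}

To bound the dimension, we first consider a single block. For $a<m$ and a block
$B$ of level $a+1$, define a partial class $\Par_B$, indexed by $F\in\Code$, as
follows. The value at $x$ is $1$ if $F$ passes level $a$ at $x$, it is $0$ if
$F$ fails the block $B$ at $x$, and it is $\star$ otherwise. By stacking, the
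first two cases are exclusive.

\begin{lemma}[One block]\label{lem:block}
$\VC(\Par_B)<\tau/\rho$.
\end{lemma}

\begin{proof}
Let $B_1,B_2,B_3,B_4$ be the blocks of level $a$ in $B$, from lowest to
highest. Put
\[
\Pi=B_1\cup B_2,\qquad\ell^*=\max\Pi,\qquad E=E(\ell^*,a),\qquad
D_0=\rho^{4wE}.
\]
Suppose that $\Par_B$ shatters $\tau/\rho$ points. By the pigeonhole principle,
we can select among them points $x_i=(v_i,Y^i,p_i)$, $i\in[D]$, such that
either
\begin{enumerate}
\item[(i)] $D=D_0$ and all the owners $v_i$ are equal, or
\item[(ii)] $D=\tau/(\rho D_0)$ and all the owners $v_i$ are distinct.
\end{enumerate}
In both cases $D_0\le D\le\tau$, since $A\ge8wE+1$. In case (i), take any
tournament on $[D]$. In case (ii), let $i$ beat $j$ when $v_i$ beats $v_j$.

\smallskip\noindent\emph{1. Choosing a pattern.}
We apply Theorem~\ref{thm:transfer} on $\Pi$ with $r=r^{(a)}$ and
$\delta_\ell=\rho^{-3E(\ell,a)}$. Condition \eqref{eq:delta} holds because
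\[
\frac{\delta_{\ell-1}^2r^{(a)}_\ell}{64s_\ell}
\ge\rho^{-6E(\ell-1,a)-2E(\ell,a)-1}\ge\rho^{-3E(\ell,a)}.
\]
Also $\delta_*=\rho^{-3E}$, $|\Pi|+2\le w$, and
$100\ln(2Ds_*)\le100\ln(2\tau^3)\le\rho$. So the right side of \eqref{eq:D} is
at most $\rho^{(3E+1)w}\le D_0$. Let $I$ be the set given by the theorem. By
shattering, there is a codeword $F$ with value $1$ at every $x_i$, and a
codeword $G$ with value $1$ at $x_i$ for $i\in I$ and value $0$ at $x_i$ for
$i\notin I$.

\smallskip\noindent\emph{2. Trees on which $F$ and $G$ agree.}
For $i\in I$, take a tree showing that $G$ passes $B_2$ at $x_i$, and stack it
on top of a tree showing that $F$ passes $B_1$ at $x_i$. The result $\T_i$ is
an $r^{(a)}$-tree on $\Pi$ that avoids $Y^i$. Each of its path sets $S$ is a
match for both codewords at $x_i$, so
\begin{equation}\label{eq:agree}
G(e)=p_i(e)=F(e)\qquad\text{for every $h$-set }e\supseteq S\cup\{v_i\}.
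\end{equation}
Theorem~\ref{thm:transfer} gives $j\notin I$ and a nonempty $J\subseteq I$,
with $|J|\ge\delta_*D/60$, such that every $i\in J$ beats $j$ and $\T_i$
$(\delta/4)$-survives $Y^j$. Since
\[
\tfrac14\delta_\ell r^{(a)}_\ell=\tfrac14\tau\rho^{-4E(\ell,a)}
\ge r^{(a+1)}_\ell,
\]
each such $\T_i$ contains an $r^{(a+1)}$-tree $\T'_i$ that avoids $Y^j$. In
case (ii), moreover,
\begin{equation}\label{eq:helpers}
|J|\ge\tau\rho^{-(4w+3)E-2}\ge\tau\rho^{-\Lambda E}\ge r^{(a+1)}_{\ell^*+1}.
\end{equation}

\smallskip\noindent\emph{3. A tree of matches for $G$ at $x_j$.}
We build an $r^{(a+1)}$-tree on $B$ that avoids $Y^j$, from the top down. On
$B_4$, use a tree showing that $F$ passes $B_4$ at $x_j$, with surplus children
discarded. At each position $\ell$ of $B_3$ above $\ell^*+1$, use arbitrary
labels outside $Y^j_\ell$. It remains to fill position $\ell^*+1$ and $\Pi$.

In case (i), use arbitrary labels outside $Y^j_{\ell^*+1}$ as well, and attach
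$\T'_i$ below each of them, for one fixed $i\in J$. In case (ii), use the
labels $v_i$ for $r^{(a+1)}_{\ell^*+1}$ indices $i\in J$, and attach $\T'_i$
below $v_i$. There are enough indices by \eqref{eq:helpers}, and the labels are
distinct. They lie outside $Y^j_{\ell^*+1}$, because $v_i$ beats $v_j$ while
$v_j$ beats every element of that set.

Take a path set of this tree, and an $h$-set $e$ that contains it and $v_j$. In
both cases, $e$ contains $v_i$ and a path set of $\T_i$ for some $i\in J$. So
$G(e)=F(e)$ by \eqref{eq:agree}. The part of the path in $B_4$ is a match for
$F$ at $x_j$, so $F(e)=p_j(e)$. Thus every path set is a match for $G$ at
$x_j$, and $G$ passes $B$ at $x_j$. This contradicts $j\notin I$.
\end{proof}

To combine the blocks, we use the net theorem for partial classes of Bourneuf,
Charbit, and Thomass\'e \cite[Theorem~18]{BCT25}. We take the formulation from
\cite[Lemma~4.1]{AHMW26}, with the two labels exchanged.

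\begin{lemma}[\cite{BCT25}]\label{lem:net}
Let $\Par$ be a partial class of VC dimension at most $k$ on a finite set $U$,
and let $\alpha\in(0,1)$. Suppose that every member of $\Par$ is $0$ on at
least $\alpha|U|$ points. Then there is $X\subseteq U$ of size
$O((k/\alpha)\log(e/\alpha))+1$ on which no member of $\Par$ is
identically~$1$.
\end{lemma}

\begin{lemma}[Dimension]\label{lem:dim}
$\fat_\gamma(\F)\le C_1\tau/\rho$, where $C_1$ depends only on $\gamma$.
\end{lemma}

\begin{proof}
Consider a $\gamma$-shattered set with thresholds $\theta_x$, and put
$k_x=\lfloor(m+1)\theta_x\rfloor$. The functions $(m+1)f_F$ take integer
values, and $(m+1)\gamma\ge2$. So a high value at $x$ implies
$(m+1)f_F(x)\ge k_x+1$, and a low value implies $(m+1)f_F(x)\le k_x-1$. In
particular $k_x\in[m]$. Some subset $U$, containing at least a $1/m$ fraction
of the points, has a common value $k_x=m-a$. For every $X\subseteq U$ there is
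then a codeword that passes level $a$ throughout $X$ and fails level $a+1$
throughout $U\setminus X$.

There are at most $w$ blocks $B$ of level $a+1$. By Lemma~\ref{lem:block}, the
union of their classes $\Par_B$ has VC dimension less than $w\tau/\rho$.
Restrict the union to $U$, and keep the members that are $0$ on at least
$|U|/(2w)$ points. Lemma~\ref{lem:net} gives $X\subseteq U$, of size
$O(w^2\log w\cdot\tau/\rho)$, on which none of these members is
identically~$1$.

Suppose $|U|\ge2|X|$. Take a codeword that passes level $a$ throughout $X$ and
fails level $a+1$ throughout $U\setminus X$. It fails one particular block $B$
at $|U|/(2w)$ or more points of $U$. Its function in $\Par_B$ was therefore
kept, yet it is identically $1$ on $X$. This is a contradiction, so $|U|<2|X|$
and the shattered set has fewer than $2m|X|$ points.
\end{proof}

\subsection{Main Result}\label{sec:pf-main}

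\begin{proof}[Proof of Theorem~\ref{thm:main}]
Implied constants depend only on $\gamma$. Given a large $d$, let $\rho$ be the
largest integer with $C_1\rho^{A-1}\le d$. Then
\[
C_1\tau/\rho\le d,\qquad\tau=\rho^A=\Theta\bigl(d^{A/(A-1)}\bigr).
\]
Put $Q=(4h^2\tau)^{h-1}$. Since $\log R=O(\tau^h)$, the logarithm of
$h\tau^hR^{h\tau^h}$ is $O(\tau^{2h})$. Hence, if $C$ is large enough and
$\log n\ge d^C$, we have $n^{1/(4Q)}>h\tau^hR^{h\tau^h}$. By Bertrand's
postulate there is a prime $q$ with $n^{1/(4Q)}\le q\le n^{1/(2Q)}$. Construct
$\F$ with these values of $\rho$ and $q$.

There are at most $R(R+1)^{w\tau^2}\le q$ choices of an owner and a filter. By
Theorem~\ref{thm:code}(b), each owner has at most $q^Q$ shares. So there are at
most $q^{2Q}\le n$ points. Add points at which all functions vanish until there
are exactly $n$; this changes neither the distances nor the dimension.

Lemma~\ref{lem:dim} gives $\fat_\gamma(\F)\le d$. By Lemma~\ref{lem:sep},
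distinct codewords give functions at distance $1$. Finally, by
Theorem~\ref{thm:code}(a),
\[
\log|\F|\ge\frac{\tau^h}4\log q\ge\frac{\tau}{16(4h^2)^{h-1}}\log n
\ge d^{1+1/A}\log n
\]
for all sufficiently large $d$, because $A/(A-1)>1+1/A$. The theorem follows
with $c=1/A$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
We use the following bound from \cite[Section~4.5]{AHMW26}. If
$V\subseteq[-1,1]^s$ has dimension at most $k$ at a scale $\gamma'\in(0,1)$,
and $\xi_1,\dots,\xi_s$ are independent uniform signs, then
\[
\Ex\sup_{f\in V}\frac1s\sum_{i=1}^s\xi_if_i\le\frac{\gamma'}2+C_0\sqrt{k/s},
\]
where $C_0$ is universal.

Take $\F$ from Theorem~\ref{thm:main} with scale $\gamma/2$ and dimension bound
$d'$, and let $\mathcal K$ be the convex hull of $\F\cup(-\F)$. The union has
dimension at most $2d'+1$ at scale $\gamma/2$, and passing to the convex hull
does not change the supremum above. If $\mathcal K$ $\gamma$-shatters $s$
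points, the expected supremum on these points is at least $\gamma/2$. Hence
$\gamma/4\le C_0\sqrt{(2d'+1)/s}$, and
$\fat_\gamma(\mathcal K)\le16C_0^2(2d'+1)/\gamma^2$. Choose $d'\le d$
proportional to $d$ so that this is at most $d$. Since
$\mathcal K\supseteq\F$, the entropy bound follows after halving $c$ and
increasing $C$.
\end{proof}

\end{document}
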